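\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\law}{\stackrel{law}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemme}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\bf A short proof of the central limit theorem for the parameter
estimators of a deteriorating system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the Central Limit Theorem (CLT) of
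Briand, Id\'ee and Labart for the estimators of the parameters of a system
under condition-based maintenance. The Gaussian limit is read directly from
Wald's exponential identity, so that no earlier CLT, maximal inequality or
limit law for the age of a renewal process is needed. The proof also gives a
simpler expression of the asymptotic covariance, and corrects two slips in the
original formula.
\end{abstract}

\section{Introduction}

A system which wears out often goes through a damaged state before it fails,
and inspections allow one to repair it in time (see \cite{BP96} and the survey
\cite{VFF89}). To plan these inspections, one has to estimate the laws of the
time to damage and of the time from damage to failure. Briand, Id\'ee and
Labart \cite{BIL13} estimate the parameters $(\mu,\lambda)$ of these laws from
three counts: the numbers of repairs, failures and inspections up to time $t$.
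Their main result \cite[Theorem 4.9]{BIL13} is a CLT for these estimators.

The difficulty is that the number of repair cycles is random and depends on
the quantities being averaged. The proof in \cite{BIL13}, the only one we know
of, combines the Anscombe--R\'enyi theorem on random sums \cite{Ans52,Ren57},
the limit law of the age of a renewal process, a CLT for the three counts and
several Taylor expansions. It can be shortened with the general theory of
stopped random walks and regenerative processes \cite{Gut09,Jan23}, but the
work is then done by Anscombe's theorem or by Donsker's. The usual proof of the
former applies the ordinary CLT at a deterministic index, controls the nearby
partial sums by Kolmogorov's maximal inequality, and takes a double limit.
Recent accounts still proceed in this way (see \cite[Lemma 6.2]{Kop26} and
\cite[Section 4.2]{KT26}).

The purpose of this paper is to remove the comparison with a deterministic
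index. The index of the cycle in progress is a stopping time, so an exact
identity is available for the stopped sum, and the Gaussian limit follows from
it by bounded convergence. This step is hardly longer than the textbook proof
of the ordinary CLT, which it does not use. We also work with the two ratios
which define the estimators instead of the three counts, so the cycle lengths
enter only through their mean. The only results we quote are the strong law of
large numbers, the second order expansion of a characteristic function,
L\'evy's continuity theorem, Slutsky's lemma and the inverse function theorem.

The ingredients are classical. The identity is Wald's fundamental identity
\cite{Wal44}, with an imaginary argument. Dividing by conditional
characteristic functions is a known device for martingale limit theorems (see
\cite{Jak86}). The statements of Section \ref{sect:renewal} are known as well
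(see \cite[Chapters 1 and 2]{Gut09}). Our contribution is the proof assembled
from them, and a correction: the covariance printed in \cite{BIL13} is
inexact (see Remark \ref{rem:slips} and Section \ref{sect:appli}), and we prove
the theorem with the correct one.

Section \ref{sect:model} describes the model. Section \ref{sect:renewal}
contains the key argument, and Section \ref{sect:main} the CLT for the
estimators. These three sections form the whole proof. Section
\ref{sect:appli} treats an example.

\section{Model Assumptions}\label{sect:model}

We use the model of \cite{BIL13}. A new system becomes damaged at age $Y^s$
and, unless it is repaired, fails at age $Y^s+Y^d$. Inspections are planned at
the ages $D_n:=C_1+\cdots+C_n$, with $D_0:=0$. The system is made as good as
new when a damage is found or when it fails, and a new cycle then starts. A
failure causes an unplanned inspection. The number of inspections in a cycle,
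its length and the indicator of failure are therefore
\[
K:=\inf\{n\ge1: D_n\ge Y^s\},\qquad X:=\min(D_K,Y^s+Y^d),\qquad
I:=\ind_{D_K\ge Y^s+Y^d}.
\]
The cycles are independent and identically distributed (i.i.d.), and
$(X_j,K_j,I_j)$ refers to the $j$th one. We set $m_x:=\e[X]$, $m_k:=\e[K]$ and
$P_d:=\e[I]$.

\begin{hypo}\label{hypo}
The variables $Y^s$ and $Y^d$ are nonnegative and $\p(Y^s+Y^d>0)>0$. Their laws
depend respectively on $\mu\in U$ and $\lambda\in V$, where $U$ and $V$ are
open intervals. The $C_n$ are i.i.d.\ copies of a variable $C>0$ with known
law, and are independent of $(Y^s,Y^d)$. Finally,
$\e[(Y^s)^2]+\e[C^2]<\infty$.
\end{hypo}

This hypothesis is in force from now on. It implies $m_x>0$.

\begin{lemme}\label{lem:moments}
The variables $K$ and $X$ are square integrable.
\end{lemme}

\begin{proof}
Choose $a>0$ such that $\rho:=e^a\,\e[e^{-C}]<1$. By Markov's inequality,
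\[
\p(K>n)\le \p(Y^s>an)+\p(D_n\le an)\le \p(Y^s>an)+\rho^n,\qquad n\ge0.
\]
Multiplying by $2n+1$ and summing gives
$\e[K^2]\le\e[\lceil Y^s/a\rceil^2]+\sum_{n\ge0}(2n+1)\rho^n<\infty$. For $X$
we argue as in \cite[Remark 2.3]{BIL13}. We have $X\le Y^s+C_K$, and
$\{K\ge n\}$ is independent of $C_n$, so
$\e[C_K^2]\le\sum_{n\ge1}\e[C_n^2\ind_{K\ge n}]=\e[C^2]\,m_k<\infty$.
\end{proof}

\section{Renewal Theory}\label{sect:renewal}

Let $(X_j,\xi_j)_{j\ge1}$ be i.i.d.\ pairs. We assume that $X_j\ge0$ has mean
$m_x\in(0,\infty)$, and that $\xi_j\in\rset^d$ is centered and square
integrable, with covariance matrix $\Gamma$. The vector $\xi_j$ may depend on
$X_j$, and $\Gamma$ may be singular. We set $T_0:=0$ and
\[
T_n:=X_1+\cdots+X_n,\qquad S_n:=\xi_1+\cdots+\xi_n,\qquad
\tau_t:=\min\{n\ge1:T_n>t\}.
\]
Thus $\tau_t$ is the index of the cycle in progress at time $t$. All limits in
$t$ are taken as $t\to\infty$.

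\begin{lemme}\label{lem:lln}
Almost surely (a.s.), $\tau_t/t\to1/m_x$. Moreover,
$M_{\tau_t}/\sqrt t\to0$ a.s.\ for every i.i.d.\ square integrable real
sequence $(M_j)_{j\ge1}$.
\end{lemme}

\begin{proof}
Since $T_n/n\to m_x$ a.s., $\tau_t$ is finite and tends to infinity. Dividing
$T_{\tau_t-1}\le t<T_{\tau_t}$ by $\tau_t$ gives the first claim. The averages
$n^{-1}\sum_{j\le n}M_j^2$ converge a.s.\ to a finite limit, so
$M_n^2/n\to0$ a.s. Taking $n=\tau_t$ gives the second claim.
\end{proof}

\begin{thm}[CLT for the stopped sum]\label{thm:wald}
We have $S_{\tau_t}/\sqrt t\law\gauss(0,\Gamma/m_x)$.
\end{thm}

\begin{proof}
Fix $u\in\rset^d$ and set $q:=\frac12u^T\Gamma u$. As $\xi_1$ is centered and
square integrable, $\e[e^{iu\cdot\xi_1/\sqrt t}]=1-q/t+o(1/t)$. For large $t$,
we may thus write
\[
\e\big[e^{iu\cdot\xi_1/\sqrt t}\big]=e^{-q_t/t},\qquad
\text{where } q_t\in\mathbb{C}\text{ and } q_t\to q .
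\]
Let $n:=\lceil 2t/m_x\rceil$ and $\sigma_t:=\min(\tau_t,n)$. Since
$j\le\tau_t$ if and only if $T_{j-1}\le t$,
\[
Z_t:=\exp\Big(\frac{iu\cdot S_{\sigma_t}}{\sqrt t}+q_t\frac{\sigma_t}{t}\Big)
=\prod_{j=1}^{n}\exp\Big(\ind_{T_{j-1}\le t}
\Big(\frac{iu\cdot\xi_j}{\sqrt t}+\frac{q_t}{t}\Big)\Big).
\]
The $j$th factor is a bounded function of the first $j$ pairs, and its
conditional mean given the first $j-1$ pairs is $1$. Hence $\e[Z_t]=1$, which
is Wald's identity. It follows that
\[
\Big|1-e^{q/m_x}\,\e\big[e^{iu\cdot S_{\tau_t}/\sqrt t}\big]\Big|
\le \e\Big|Z_t-e^{q/m_x}e^{iu\cdot S_{\tau_t}/\sqrt t}\Big| .
\]
The integrand on the right is bounded uniformly for large $t$, because
$\sigma_t/t\le 2/m_x+1$. By Lemma \ref{lem:lln}, a.s.\ $\sigma_t=\tau_t$ for
large $t$, and the integrand is then $|e^{q_t\tau_t/t}-e^{q/m_x}|$, which tends
to $0$. By bounded convergence,
$\e[e^{iu\cdot S_{\tau_t}/\sqrt t}]\to e^{-q/m_x}$. This is the characteristic
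function of $\gauss(0,\Gamma/m_x)$ at $u$, and L\'evy's theorem ends the proof.
\end{proof}

\section{Main Results}\label{sect:main}

\subsection{Counting repairs, failures and inspections}

\begin{definition}
The numbers of repairs, failures and inspections at time $t$ are
\[
N^r_t:=\tau_t-1,\qquad N^f_t:=\sum_{j<\tau_t}I_j,\qquad
N^i_t:=\sum_{j<\tau_t}K_j+b_t,
\]
where $b_t$ is the number of inspections already made in the cycle in progress.
In particular, $0\le b_t\le K_{\tau_t}$.
\end{definition}

From now on, $\Gamma$ is the covariance matrix of $(K,I)^T$, and
\[
p_t:=\Big(\frac{N^i_t}{N^r_t},\frac{N^f_t}{N^r_t}\Big)^T,\qquad
p:=(m_k,P_d)^T,
\]
with $p_t:=0$ before the first repair.

\begin{prop}[Convergence and CLT for the ratios]\label{prop:ratios}
We have $p_t\to p$ a.s.\ and $\sqrt t\,(p_t-p)\law\gauss(0,m_x\Gamma)$.
\end{prop}

\begin{proof}
Take $\xi_j:=(K_j,I_j)^T-p$ in Section \ref{sect:renewal}, as Lemma
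\ref{lem:moments} allows. When $N^r_t\ge1$,
\[
p_t-p=\frac{t}{N^r_t}\cdot\frac{S_{\tau_t}+r_t}{t},\qquad
\text{where } r_t:=(b_t,0)^T-\xi_{\tau_t}.
\]
Lemma \ref{lem:lln}, with $M_j=K_j+|\xi_j|$, gives $t/N^r_t\to m_x$ and
$r_t/\sqrt t\to0$ a.s. The first claim follows from $S_n/n\to0$ a.s., and the
second from Theorem \ref{thm:wald} and Slutsky's lemma.
\end{proof}

\subsection{The estimators and their limit law}

Write $m_k=f(\mu)$, $P_d=g(\mu,\lambda)$ and $m_x=h(\mu,\lambda)$. The
estimators $(\mu_t,\lambda_t)$ of \cite{BIL13} are defined by
\begin{equation}\label{eq:est}
f(\mu_t)=\frac{N^i_t}{N^r_t},\qquad g(\mu_t,\lambda_t)=\frac{N^f_t}{N^r_t}.
\end{equation}
We give them a fixed value when this system has no solution. The covariance in
\cite{BIL13} is expressed through the matrix
\[
R:=m_x^{-3}\,\cov\big[(X,\;P_dX-m_xI,\;m_kX-m_xK)^T\big].
\]

\begin{thm}\label{thm:main}
Assume that $f$ is $C^1$ and strictly monotone on $U$, and that $g$ is $C^1$
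on $U\times V$ and strictly monotone in $\lambda$ for each $\mu$. Assume that
$f'$ and $\partial_\lambda g$ are nonzero at the true parameter
$(\mu,\lambda)$. Then, a.s., \eqref{eq:est} has a unique solution for large
$t$, this solution tends to $(\mu,\lambda)$, and
\[
\sqrt t\,(\mu_t-\mu,\lambda_t-\lambda)^T\law\gauss(0,\Sigma^2),\qquad
\Sigma^2=m_x\,J^{-1}\Gamma\,(J^{-1})^T=ARA^T,
\]
where, all functions being evaluated at $(\mu,\lambda)$,
\[
J:=\begin{pmatrix} f'&0\\ \partial_\mu g&\partial_\lambda g\end{pmatrix},
\qquad
A:=\frac{h}{f'}\begin{pmatrix}
-f&0&1\\[1mm]
\dfrac{f\,\partial_\mu g-g\,f'}{\partial_\lambda g}&
\dfrac{f'}{\partial_\lambda g}&
-\dfrac{\partial_\mu g}{\partial_\lambda g}
\end{pmatrix}.
\]
\end{thm}

\begin{rem}\label{rem:slips}
This is Theorem 4.9 of \cite{BIL13}. The condition
$f'\,\partial_\lambda g\neq0$ is implicit there, since the statement divides by
both quantities. So is the fact that the parameter is interior, which is needed
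to solve \eqref{eq:est} for $p_t$ near $p$. The matrix $A$ printed there differs
from ours in two ways. Its last two columns are exchanged, although $R$ is
indexed in the order (repairs, failures, inspections). Also, its entry
$f'/\partial_\lambda g$ carries an extra factor $1/h$. Section
\ref{sect:appli} shows that the printed formula cannot hold.
\end{rem}

\begin{proof}
The map $\Phi:=(f,g)^T$ is $C^1$ and, by monotonicity, one-to-one on
$U\times V$. It sends $(\mu,\lambda)$ to $p$, and its Jacobian matrix $J$ at
this point is invertible. By the inverse function theorem, $\Phi^{-1}$ is
defined near $p$ and has derivative $J^{-1}$ at $p$. Since $p_t\to p$ a.s., we
have a.s.\ for large $t$
\[
(\mu_t-\mu,\lambda_t-\lambda)^T=\Phi^{-1}(p_t)-\Phi^{-1}(p)
=(J^{-1}+\varepsilon_t)(p_t-p),
\]
where the matrix $\varepsilon_t$ tends to $0$ a.s. Proposition
\ref{prop:ratios} and Slutsky's lemma give the CLT, with the first expression
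of $\Sigma^2$.

To obtain the second expression, set
\[
W:=(1,I,K)^T,\qquad w:=\e[W],\qquad \eta:=W-\frac{X}{m_x}\,w,\qquad
B:=\begin{pmatrix}-m_k&0&1\\-P_d&1&0\end{pmatrix}.
\]
By inspection, $R=\cov[\eta]/m_x$ and $A=m_xJ^{-1}B$. Since $Bw=0$, we have
$B\eta=BW=(K,I)^T-p$. Hence $BRB^T=\Gamma/m_x$ and
$ARA^T=m_xJ^{-1}\Gamma(J^{-1})^T$.
\end{proof}

\begin{rem}
The CLT for the three counts \cite[Theorem 4.7]{BIL13} was not needed, but it
follows in the same way. With $W_j$ and $\eta_j$ attached to the $j$th cycle,
\[
(N^r_t,N^f_t,N^i_t)^T-\frac{t}{m_x}w=\sum_{j\le\tau_t}\eta_j
+\Big[(0,0,b_t)^T-W_{\tau_t}+\frac{T_{\tau_t}-t}{m_x}\,w\Big].
\]
As $0<T_{\tau_t}-t\le X_{\tau_t}$, the bracket is a.s.\ $o(\sqrt t)$ by Lemma
\ref{lem:lln}. By Theorem \ref{thm:wald}, the left-hand side divided by
$\sqrt t$ converges in law to $\gauss(0,R)$.
\end{rem}

\section{Applications}\label{sect:appli}

\subsection{Exponential laws}

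Let $Y^s$ and $Y^d$ be independent and exponential, with rates $\mu$ and
$\lambda$, and let $L(s):=\e[e^{-sC}]$. The lack of memory of $Y^s$ gives, for
$k\ge1$,
\[
\p(K>k)=L(\mu)^k,\qquad \p(K=k,I=1)=L(\mu)^{k-1}\,\p(Y^s+Y^d\le C).
\]
Thus $K$ is geometric and independent of $I$, and the functions
$f=1/(1-L(\mu))$ and $g=f\,\p(Y^s+Y^d\le C)$ are smooth. We have $f'<0$, and
$\partial_\lambda g>0$ because $g=1-\e[e^{-\lambda(D_K-Y^s)}]$. Theorem
\ref{thm:main} applies with a diagonal $\Gamma$, and the two asymptotic
variances are
\[
(\Sigma^2)_{11}=m_x\frac{L(\mu)(1-L(\mu))^2}{L'(\mu)^2},\qquad
(\Sigma^2)_{22}=\frac{m_xP_d(1-P_d)+(\partial_\mu g)^2(\Sigma^2)_{11}}
{(\partial_\lambda g)^2}.
\]

\subsection{The correction is necessary}

In this example $R_{33}>0$, since $K$ is integer valued and the law of $X$ is
not discrete. Now multiply $Y^s$, $Y^d$ and the $C_n$ by $s>0$, keeping the
labels $(\mu,\lambda)$ of the laws. The functions $f$ and $g$ are unchanged,
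while $h$ becomes $sh$ and $R$ becomes $R/s$. The estimators at time $t$ are
the former ones at time $t/s$, so their asymptotic covariance becomes
$s\Sigma^2$.

The second row of the matrix printed in \cite{BIL13} has the form
$(\alpha h,\beta h,1/\partial_\lambda g)$, where $\alpha$ and $\beta$ depend
only on $f$ and $g$. It would give $\lambda_t$ the asymptotic variance
$R_{33}/(s(\partial_\lambda g)^2)+O(1)$ as $s\to0$. This tends to infinity,
whereas the true variance tends to $0$.

\subsection{Numerical example}

Take $\mu=10^{-3}$, $\lambda=5\cdot10^{-4}$, $C=1000$ and $t=5\cdot10^7$, as in
\cite[Table 1]{BIL13}. Then $P_d\approx0.245$, $m_x\approx1490$,
$\partial_\mu g\approx30.6$ and $\partial_\lambda g\approx409$. The variances
above give $95\%$ confidence intervals of half-width $1.1\cdot10^{-5}$ for both
parameters. To this precision, these are also the half-widths of the maximum
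likelihood intervals in that table. The values reported there for
$(\mu_t,\lambda_t)$ are $4.3\cdot10^{-5}$ and $1.7\cdot10^{-5}$.

\section{Conclusion}

We have derived the CLT of \cite{BIL13} from the identity $\e[Z_t]=1$ and the
law of large numbers. The asymptotic covariance involves only $J$, the mean
cycle length and the covariance of $(K,I)$. Lattice and non-lattice cycle
lengths are treated together. Since Section \ref{sect:renewal} holds in any
dimension, the same argument applies to models with more parameters, provided
that they are smooth functions of the means of square integrable counts per
cycle.

\end{document}
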